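Claude

*Autonomous unpublished manuscript*

Article

# The Cost of Nearly Complete Orthogonalization: Exponential Bounds for Shor's r-Algorithm with Exact Line Search

**Abstract**

We study Shor's r-algorithm with exact line search and a constant dilation parameter $\alpha$ on strongly convex functions with Lipschitz gradient. The known estimate of its convergence exponent is polynomial in the dimension $n$ and the condition number $\kappa$, but tends to zero as $\alpha\to\infty$. We determine what it costs to remove this dependence on $\alpha$. For every $\alpha\ge2$, the asymptotic number of iterations per digit of accuracy is at most $\big((\kappa+1)/(2\sqrt\kappa)\big)^n$ times a polynomial in $n$ and $\kappa$. For every $\kappa>1$, the base of this exponential is exact. It is attained by examples in which $\alpha$ is sufficiently large and the initial metric has condition number at most $\alpha^2$. The threshold for $\alpha$ depends on $n$ and $\kappa$ and is not estimated. On any fixed number of iterations, the same slowdown occurs as $\alpha\to\infty$ for the Hestenes–Stiefel method with this metric.

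**Keywords:** r-algorithm; space dilation; incomplete orthogonalization; convergence rate; lower bound

**MSC:** 90C30; 90C25

## 1. Introduction

Our subject is the problem

$$f(x)\to\min,\qquad x\in R^n,$$

where $f$ is strongly convex and has a Lipschitz gradient, with condition number $\kappa$.

With exact line search, steepest descent multiplies the error by at most $((\kappa-1)/(\kappa+1))^2$ per iteration [1]. After an initial phase, the BFGS method also has a convergence exponent of order at least $1/\kappa$ [2]. Neither exponent depends on $n$.

Shor's r-algorithm [3,4] dilates the space by a factor $\alpha>1$ along each gradient difference. In Ref. [5], its linear convergence was proved for quadratic functions of two variables. In Ref. [6], a linear rate was obtained for smooth strongly convex functions.

Krutikov, Tovbis, Gutova, Rozhnov and Kazakovtsev [7] interpret the dilation as an incomplete orthogonalization of the search direction to earlier gradient differences, which becomes complete as $\alpha\to\infty$. They use this metric in the gradient method (HY_g, which is the r-algorithm) and in the Hestenes–Stiefel method (HY_XS). For HY_g with constant $\alpha$, their Theorems 2 and 4 guarantee the convergence exponent

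$$\frac{1}{n\kappa^2}\cdot\frac{\ln\alpha^2}{\alpha^2-1}.\tag{1}$$

The second factor tends to zero as $\alpha\to\infty$. This could be an artifact of the proof, since complete orthogonalization minimizes a quadratic function in $n$ steps. We show that the factor can be removed, but only at an exponential cost. Put

$$K=\frac{(\kappa+1)^2}{4\kappa}.$$

We prove three results.

1. For all $\alpha\ge2$, the exponent is at least $K^{-n/2}$ divided by a polynomial in $n$ and $\kappa$ (Theorem 1).
2. For all $\kappa>1$, $n\ge3$ and sufficiently large $\alpha$, some function and initial metric give an infinite run with exponent at most $C(\kappa)K^{-n/2}$ (Theorem 3). Thus no estimate that is uniform in $\alpha$ is polynomial in $n$, however close $\kappa$ is to 1.
3. The method HY_XS follows the same slow trajectory for any prescribed number of iterations as $\alpha\to\infty$ (Theorem 4).

We know of no earlier lower bound for the r-algorithm on this class that is exponential in the dimension.

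Several of our tools are established ones. The comparison of the norm and determinant of the metric follows [6,7]. Prescribing a self-similar trajectory and then fitting a function to it goes back to Powell [8] and Mascarenhas [9]. Prescribed trajectories on strongly convex functions have recently been used for the heavy-ball [10], BFGS [11] and DFP [12] methods. We fit the function by the theorem of Wells [13]. The exponential factor comes from an ill-conditioned triangular system, of the kind familiar from Kahan's example [14].

Section 2 fixes the notation, and Section 3 proves the estimate that is uniform in $\alpha$. Section 4 constructs a slow trajectory for complete orthogonalization. Section 5 transfers it to finite $\alpha$, Section 6 treats HY_XS, and Section 7 lists the remaining questions.

## 2. The Minimization Method and Its Convergence Exponent

**Condition 1.** The function $f:R^n\to R$ is strongly convex with parameter $\rho>0$, and $\nabla f$ is Lipschitz with constant $L=\kappa\rho$.

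Write $f_k=f(x_k)$, $f^*=\min f$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Given $x_0$, a symmetric matrix $H_0>0$ and $\alpha>1$, the method is

$$x_{k+1}=x_k-\gamma_ks_k,\qquad s_k=H_kg_k,\qquad \gamma_k=\arg\min_\gamma f(x_k-\gamma s_k),\tag{2}$$

$$H_{k+1}=H_k-\Big(1-\frac1{\alpha^2}\Big)\frac{H_ky_ky_k^TH_k}{(y_k,H_ky_k)}.\tag{3}$$

It stops if $g_k=0$. Put $A_k=H_k^{-1}$, $z_k=y_k/\|y_k\|$ and $d_k=s_k/\|s_k\|$. By Lemma 1 of [7], the update (3) is equivalent to

$$A_{k+1}=A_k+w_kz_kz_k^T,\qquad w_k=\frac{\alpha^2-1}{(z_k,H_kz_k)}.\tag{4}$$

This $w_k$ is the unique coefficient for which $\det A_{k+1}=\alpha^2\det A_k$. In the spectral norm, (4) gives $\|A_{k+1}\|\le\alpha^2\|A_k\|$.

**Lemma 1.** Under Condition 1, every step satisfies

$$(z_k,d_k)^2\ge\frac1K,\qquad f_k-f_{k+1}\ge\frac{\|y_k\|^2}{2L},\qquad \|g_k\|^2\ge2\rho(f_k-f^*),\qquad (y_k,H_ky_k)\ge(g_k,H_kg_k).$$

**Proof of Lemma 1.** Let $p=x_{k+1}-x_k$. Theorem 2.1.12 of [15] gives

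$$(\rho+L)(y_k,p)\ge\rho L\|p\|^2+\|y_k\|^2\ge2\sqrt{\rho L}\,\|p\|\,\|y_k\|,$$

which is the first inequality. Exact line search gives $(g_{k+1},p)=0$, so the next two follow from Theorems 2.1.5 and 2.1.10 of [15]. The last follows from $(g_{k+1},H_kg_k)=0$. □

The *exponent* of a run is

$$\liminf_{k\to\infty}\frac1k\ln\frac{f_0-f^*}{f_k-f^*},$$

or $+\infty$ if the run stops. Let $E(n,\kappa,\alpha)$ be the infimum of the exponent over all $f$ satisfying Condition 1, all $x_0$ and all $H_0>0$. The result of [7] says that $E(n,\kappa,\alpha)$ is at least (1).

The method is invariant under linear changes of variables ([7], Theorem 3). One may therefore require $H_0=I$ instead, provided that $\kappa$ is measured in the best coordinate system, as in Theorem 4 of [7].

## 3. Convergence Rate Estimate Independent of the Dilation Parameter

We first show that the metric cannot grow much unless the gradient moves.

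**Lemma 2.** Let Condition 1 hold and let $T\ge4$. If $\|A_T\|\ge T\alpha^4\|A_0\|$, then $\delta=\|g_0\|^{-1}\sum_{k<T}\|y_k\|$ satisfies

$$\delta^2\ge\frac{K^{-n/2-2}}{12000\,T^6}.\tag{5}$$

**Proof of Lemma 2.** Multiply $f$ by a constant so that $\|g_0\|=1$, and suppose that (5) fails. We will construct a matrix with two small eigenvalues whose determinant is too large for this.

Put $G_k=(g_k,H_kg_k)$ and $\ell_k=\delta^2/G_k$ for $k<T$. Since $(g_{k+1},d_k)=0$, both $|(g_0,d_k)|$ and $|(g_k,d_k)|$ are at most $\delta$. Using also Lemma 1, we get

$$(d_k,A_kd_k)=\frac{(g_k,d_k)^2}{G_k}\le\ell_k,\qquad w_k\le(\alpha^2-1)\ell_k.\tag{6}$$

*Step 1. Two representations of the gradient.* Let $Z$ be the matrix with columns $z_0,\dots,z_{T-1}$, so that $\|Z\|\le\sqrt T$. Define $c^k\in R^T$ by $c^k_j=w_j(z_j,s_k)$ for $j<k$ and $c^k_j=0$ otherwise. From $g_k=A_ks_k$ and (4),

$$g_k=A_0s_k+Zc^k,\qquad (s_k,A_0s_k)+\sum_j\frac{(c^k_j)^2}{w_j}=G_k=\frac{\delta^2}{\ell_k}.\tag{7}$$

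Call $k<T$ a *record* if $\ell_k>\max\{\|A_0\|,\ell_0,\dots,\ell_{k-1}\}$. At a record, $\|A_0s_k\|^2\le\|A_0\|G_k\le\delta^2$. Hence

$$\|Zc^k-g_0\|\le2\delta,\qquad \|c^k\|\ge\frac1{2\sqrt T}.\tag{8}$$

By (6) and the hypothesis, $\max_k\ell_k\ge\alpha^2\|A_0\|$, so records exist. Let $k_-$ be the first and $k_+$ the last. For $j<k_-$ we have $w_j\le\alpha^2\|A_0\|\le\ell_{k_+}$. Thus (7) gives $\sum_{j<k_-}(c_j^{k_+})^2\le\delta^2$.

The vector $c^{k_-}$ is supported on these indices. By (8), the angle between the lines through $c^{k_-}$ and $c^{k_+}$ has cosine at most $2\sqrt T\delta\le1/2$. By the triangle inequality for angles, there are consecutive records $k<k'$ whose lines make an angle of at least $1/T$. Fix them, and note that $\ell_j\le\ell_k$ for all $j<k'$.

*Step 2. Two small eigenvalues.* Put $\Lambda=T\ell_k$ and $Q=I-(1-T\delta^2)g_0g_0^T$, so that $0<Q\le I$. For $u$ supported on $\{j<k'\}$, define

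$$\Phi(u)=(Zu,QZu)+\Lambda\sum_j\frac{u_j^2}{w_j}.$$

For $c=c^k$ and $c=c^{k'}$, relations (7) and (8) give

$$\Phi(c)\le(\sqrt T+2)^2\delta^2+T\delta^2\le5T\delta^2\le20T^2\delta^2\|c\|^2.$$

Write a unit vector $u$ in the plane of these vectors as $a\,c^k/\|c^k\|+a'c^{k'}/\|c^{k'}\|$. Then $a^2+a'^2\le(1-\cos(1/T))^{-1}\le3T^2$, and therefore

$$\Phi(u)\le\beta_0:=120\,T^4\delta^2.$$

Let $J=\{j<k':w_j\ge KT\Lambda\}$, and let $u_J$ be $u$ with the entries outside $J$ set to zero. Then $\|u-u_J\|^2\le KT\beta_0\le1/2$, so $\|u_J\|^2\ge1/2$. Moreover,

$$\sqrt{\Phi(u_J)}\le\sqrt{\Phi(u)}+\|Z(u-u_J)\|\le2T\sqrt{K\beta_0}.$$

Let $M$ be the matrix of $\Phi$ on the coordinates in $J$, and let $N=|J|$. The map $u\mapsto u_J$ is injective on our plane. Hence $N\ge2$, and the two smallest eigenvalues of $M$ are at most

$$\beta:=8KT^2\beta_0=960\,KT^6\delta^2.$$

*Step 3. The determinant.* Let $j\in J$, and let $u$ be supported on $\{i\in J:i\le j\}$ with $u_j=1$. Then

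$$(z_j,d_j)=(Zu,d_j)-\sum_{i<j}u_i(z_i,d_j).$$

Lemma 1, the Cauchy–Schwarz inequality and (6) yield

$$\frac1K\le\Phi(u)\Big[(d_j,Q^{-1}d_j)+\frac1\Lambda\sum_{i<j}w_i(z_i,d_j)^2\Big]\le\Big(1+\frac2T\Big)\Phi(u).$$

The minimum of $\Phi(u)$ over such $u$ is the ratio of two consecutive leading principal minors of $M$. Multiplying over $j\in J$ and using $N\le T$, we obtain

$$\det M\ge e^{-2}K^{-N}.\tag{9}$$

On the other hand, $M$ is the sum of a positive semidefinite matrix of rank at most $n$ and a diagonal matrix with entries at most $1/(KT)$. Thus at most $n$ of its eigenvalues exceed $1/(KT)$. Its trace is at most $N+1$.

Put $l=\min\{n,N-2\}$. Since $\lambda\le e^{\lambda-1}$, the product of the $l$ largest eigenvalues is at most $e^{N+1-l}$. Consequently,

$$\det M\le e^{N+1-l}(KT)^{-(N-2-l)}\beta^2\le e^3K^{-(N-2-l)}\beta^2.$$

Together with (9), this gives $\beta^2\ge e^{-5}K^{-n-2}$. Since $960e^{5/2}<12000$, inequality (5) holds, a contradiction. □

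**Theorem 1.** Let Condition 1 hold and let $\alpha\ge2$. Denote the extreme eigenvalues of $H_0$ by $m_0\le M_0$. Then the iterates of (2)–(3) satisfy

$$f_k-f^*\le(f_0-f^*)\exp\Big\{-\frac{K^{-n/2-2}}{10^{12}\,n^{17}\kappa}\Big[k-8n^2-n\log_\alpha\frac{M_0}{m_0}\Big]\Big\}.\tag{10}$$

**Proof of Theorem 1.** Take $T=8n^2$, so that $T\alpha^4\le\alpha^{T/n}$. Consider the first $B=\lfloor k/T\rfloor$ groups of $T$ consecutive steps. Let $B'$ be the number of groups over which $\|A_j\|$ grows by a factor of at least $T\alpha^4$. No group increases it by more than $\alpha^{2T}$. Since $\|A_{BT}\|\ge(\det A_{BT})^{1/n}$,

$$\alpha^{2BT/n}\,\frac{m_0}{M_0}\le\frac{\|A_{BT}\|}{\|A_0\|}\le\alpha^{2TB'+BT/n}.$$

Therefore

$$B'\ge\frac1{2nT}\Big[k-T-n\log_\alpha\frac{M_0}{m_0}\Big].$$

If one of these $B'$ groups starts at iteration $i$, Lemmas 1 and 2 give

$$f_i-f_{i+T}\ge\frac1{2LT}\Big(\sum_{j=i}^{i+T-1}\|y_j\|\Big)^2\ge\frac{K^{-n/2-2}}{12000\,\kappa T^7}\,(f_i-f^*).$$

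The other steps do not increase $f$. Estimate (10) follows because $24000\cdot8^8<10^{12}$. □

We have not tried to optimize the polynomial factor. The next two sections show that $K^{-n/2}$ cannot be improved.

## 4. A Slow Trajectory of the Method with Complete Orthogonalization

In this section each search direction is orthogonal to the previous $n-1$ gradient differences. Iterations are numbered from 1.

The trajectory repeats a cycle of $m$ very short steps and one longer step. The short steps force the direction of the longer step to be exponentially close to orthogonal to the gradient. Two groups of $m$ coordinates serve alternate cycles, which accounts for the exponent $n/2$.

Let $n=2m+1\ge3$, $P=m+1$ and $1<\theta<K$. Put

$$t=\sqrt{\theta-1},\qquad \sigma^2=(\theta-1)\theta^{m-1},\qquad r^2=\frac{\sigma^2}{1+\sigma^2},\tag{11}$$

with $\sigma,r>0$. From now on, implied constants may depend on $n$, $\kappa$ and $\theta$.

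### 4.1. Directions

Let $e_0,e_1,\dots,e_m,e_1',\dots,e_m'$ be an orthonormal basis, and let $U=\operatorname{span}(e_0,\dots,e_m)$. Define unit vectors by $u_1=e_1$ and $u_i=(u_{i-1}+te_i)/\sqrt\theta$ for $2\le i\le m$. Put

$$Y_1=e_1-te_0,\qquad Y_i=e_i-tu_{i-1}\quad(2\le i\le m),\qquad Y_P=v=e_0+\sigma u_m,$$

$$\bar x=e_0-v/\|v\|^2.$$

For $j\ge i$, the projection of $u_j$ onto $\operatorname{span}(e_1,\dots,e_i)$ is $\theta^{-(j-i)/2}u_i$. Also, $(Y_i,u_i)=0$ for $2\le i\le m$. These two facts imply that:

- $Y_1,\dots,Y_m$ form a basis of the orthogonal complement of $v$ in $U$;
- $\bar x,Y_2,\dots,Y_P$ form an orthogonal basis of $U$, and $\|\bar x\|^2=(\bar x,e_0)=r^2$.

We can therefore define an orthogonal matrix $W$ by

$$We_0=\bar x/r,\qquad We_i=e_i',\qquad We_i'=Y_{i+1}/\|Y_{i+1}\|\qquad(1\le i\le m).$$

Put $S_i=e_i$ for $1\le i\le m$ and $S_P=v$. Extend both sequences to all integers by $Y_{k+P}=WY_k$ and $S_{k+P}=WS_k$.

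**Lemma 3.** For every $k$, we have $(S_k,Y_k)>0$ and $(S_k,Y_j)=0$ for $k-n<j<k$. In particular, any $n$ consecutive vectors $Y_j$ are linearly independent.

**Proof of Lemma 3.** The first claim is immediate, as is $(S_k,Y_j)=0$ for $1\le j<k\le P$. By periodicity it suffices to treat $k=2P,\dots,2P+m$ and indices $j$ from earlier cycles. Note that $WU=\operatorname{span}(\bar x,e_1',\dots,e_m')$ is orthogonal to $Y_2,\dots,Y_P$.

For $k=2P$, these indices are $2,\dots,P$, and $S_k=Wv\in WU$.

For $k=2P+i$ with $1\le i\le m$, they are $i+2,\dots,2P$, and $S_k=W^2e_i$ is parallel to $Y_{i+1}$. This vector is orthogonal to $Y_{i+2},\dots,Y_P$ and to $Y_{P+1},\dots,Y_{2P}\in WU$.

Finally, on any $n$ consecutive indices the matrix $((S_k,Y_j))$ is triangular with positive diagonal. □

### 4.2. Gradients

Let $\xi$ be a small vector in the $P$-dimensional space $V=\operatorname{span}(v,e_1',\dots,e_m')$. Define $Y_k(\xi)$ by replacing $Y_1$ with $Y_1+\xi$, keeping $Y_2,\dots,Y_P$, and extending by the same matrix $W$.

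Let $S_k(\xi)$ be orthogonal to $Y_j(\xi)$ for $k-n<j<k$, and normalize it by $(S_k(\xi),S_k)=\|S_k\|^2$. By Lemma 3, it is a smooth function of $\xi$ with $S_k(0)=S_k$.

For a small parameter $\varepsilon$, put

$$y_i=\varepsilon^iY_i(\xi)\quad(1\le i\le m),\qquad y_P=-v/\|v\|^2,\tag{12}$$

$$p_i=\theta\varepsilon^iS_i(\xi)\quad(1\le i\le m),\qquad p_P=-S_P(\xi)/\|v\|^2.\tag{13}$$

These $2P$ vectors generate a trajectory for $k\ge1$ by

$$y_{k+P}=rWy_k,\qquad p_{k+P}=rWp_k,\qquad g_k=-\sum_{j\ge k}y_j,\qquad x_k=-\sum_{j\ge k}p_j.\tag{14}$$

Exact line search requires

$$(g_{k+1},S_k(\xi))=0\qquad\text{for all }k\ge1.\tag{15}$$

By periodicity, this is a system of $P$ equations.

**Lemma 4.** For small $\varepsilon$, system (15) has a solution $\xi(\varepsilon)=O(\varepsilon)$ at which its Jacobian with respect to $\xi\in V$ is nonsingular.

**Proof of Lemma 4.** Use the equations with $k=P,\dots,P+m$, and first set $\varepsilon=0$. Since $y_P=rWe_0-e_0$, we then have $g_{k+1}=\bar x$ for these $k$ and every $\xi$.

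Write $\bar x=\sum_{j=1}^ma_jY_j$. Comparing $e_0$-components gives $a_1=-r^2/t$. For our values of $k$, the vector $S_k(\xi)$ is orthogonal to $Y_1+\xi,Y_2,\dots,Y_m$. Hence

$$(g_{k+1},S_k(\xi))=\frac{r^2}{t}\,(\xi,S_k(\xi)).$$

The vectors $S_P,\dots,S_{P+m}$ are $v,e_1',\dots,e_m'$, which form a basis of $V$. Thus $\xi=0$ is a solution with nonsingular Jacobian, and the implicit function theorem applies. □

For small $\varepsilon>0$, this solution satisfies

$$(g_k,S_k(\xi))=-(y_k,S_k(\xi))\ne0.\tag{16}$$

### 4.3. The Function

**Theorem 2** [13]. Let $b>0$. Suppose that values $\varphi_i$ and vectors $h_i$ are prescribed at the points $x_i$ of a closed subset of $R^n$, and that for all $i,j$

$$\Big|\varphi_j-\varphi_i-\frac12(h_i+h_j,x_j-x_i)\Big|\le\frac b4\|x_j-x_i\|^2-\frac1{4b}\|h_j-h_i\|^2.\tag{17}$$

Then some function $\varphi$ on $R^n$ with $b$-Lipschitz gradient has $\varphi(x_i)=\varphi_i$ and $\nabla\varphi(x_i)=h_i$.

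**Lemma 5.** Fix a sufficiently small $\varepsilon>0$. Take the vectors (12)–(13) with $\xi=\xi(\varepsilon)$, or any $2P$ vectors sufficiently close to them, and form (14). Then some $f$ satisfying Condition 1 has $f^*=f(0)=0$ and

$$\nabla f(x_k)=g_k,\qquad f(x_{k+P})=r^2f(x_k)>0\qquad(k\ge1).$$

**Proof of Lemma 5.** Put $b=(\kappa-1)/(\kappa+1)$, so that $1-b^2=1/K$. Define

$$h_k=g_k-x_k,\qquad \varphi_k=-\frac12\sum_{j\ge k}(h_j+h_{j+1},p_j),$$

and add the limit point $x_\infty=0$ with $h_\infty=0$ and $\varphi_\infty=0$. Shifting both indices by $P$ multiplies both sides of (17) by $r^2$. It thus suffices to check $1\le i\le P$ and $i<j\le\infty$. We first use the unperturbed vectors.

Suppose that $j>P$. Then $\|x_i\|=1+O(\varepsilon)$ and $\|x_j\|\le r+O(\varepsilon)$, while all $h_k$ and $\varphi_k$ are $O(\varepsilon)$. The right side of (17) exceeds the left side by at least $b(1-r)^2/4-O(\varepsilon)$, uniformly in $j$.

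Suppose that $j\le P$. Then

$$x_j-x_i=\theta\varepsilon^ie_i+O(\varepsilon^{i+1}),\qquad h_j-h_i=\varepsilon^i(Y_i-\theta e_i)+O(\varepsilon^{i+1}).$$

Since $\|Y_i-\theta e_i\|^2=\theta(\theta-1)$, the right side of (17) equals

$$\frac{\theta^2}{4b}\Big(\frac1\theta-\frac1K\Big)\varepsilon^{2i}+O(\varepsilon^{2i+1}).$$

Its leading coefficient is positive because $\theta<K$. The left side is

$$\frac12\Big|\sum_{l=i}^{j-1}(h_l+h_{l+1}-h_i-h_j,\,p_l)\Big|=O(\varepsilon^{2i+1}).$$

Indeed, for $l=i$ the two factors are $O(\varepsilon^{i+1})$ and $O(\varepsilon^i)$. For $l>i$ they are $O(\varepsilon^i)$ and $O(\varepsilon^{i+1})$.

For a fixed small $\varepsilon$, all these inequalities hold with a common positive margin. Both sides depend continuously on the $2P$ vectors, uniformly in $j$, because the series converge geometrically. The inequalities therefore persist for nearby vectors.

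Theorem 2 now provides $\varphi$. The function $f(x)=\frac12\|x\|^2+\varphi(x)$ has the required properties, with $\rho=1-b$ and $L=1+b$. □

## 5. Lower Bound for the Method with Incomplete Orthogonalization

We now perturb this trajectory into an exact infinite run with finite $\alpha$.

**Theorem 3.** Let $\kappa>1$, $n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $1<\theta<K$. There is $\alpha_0=\alpha_0(n,\kappa,\theta)$ with the following property. For every $\alpha\ge\alpha_0$, there are a function satisfying Condition 1, a point $x_0$ with $f_0>f^*$, and a matrix $H_0>0$ of condition number at most $\alpha^2$ for which method (2)–(3) gives

$$f_{k+m+1}-f^*=\Big(1-\frac1{1+(\theta-1)\theta^{m-1}}\Big)(f_k-f^*)\qquad\text{for all }k\ge0.\tag{18}$$

**Proof of Theorem 3.** First let $n=2m+1$, and fix $\varepsilon$ as in Lemma 5. Put $q=\alpha^{2/n}$. The unknowns are a vector $\xi\in V$ near $\xi(\varepsilon)$ and a $P$-periodic real sequence $\omega$. Define $y_k$ and $g_k$ by (12) and (14), and set

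$$A_k=\sum_{j=-\infty}^{k-1}q^j\exp(\omega_j)\,Y_j(\xi)Y_j(\xi)^T,\qquad H_k=A_k^{-1}.$$

These matrices are positive definite, and $A_{k+P}=q^PWA_kW^T$.

Let $D_k(\xi)\ne0$ be the determinant of $Y_{k-n}(\xi),\dots,Y_{k-1}(\xi)$. Expand the determinant and the adjugate of $A_k$ by the Cauchy–Binet formula. The leading terms use the last $n$ and the last $n-1$ indices, respectively. In each expansion, all other terms together are smaller by a factor $O(1/q)$. Thus, as $q\to\infty$, locally uniformly in $(\xi,\omega)$,

$$\Delta_k:=\ln\frac{\det A_k}{q^{\,nk-n(n+1)/2}}\to\sum_{j=k-n}^{k-1}\omega_j+\ln D_k(\xi)^2,\qquad \frac{H_k}{\|H_k\|}\to\frac{S_k(\xi)S_k(\xi)^T}{\|S_k(\xi)\|^2}.$$

By (16), near $\xi(\varepsilon)$ we also have the uniform convergence

$$\tilde S_k:=\frac{\|S_k\|^2}{(H_kg_k,S_k)}\,H_kg_k\to S_k(\xi).$$

Consider the system of $2P$ equations in $2P$ unknowns

$$(g_{k+1},\tilde S_k)=0,\qquad \Delta_k=0\qquad(1\le k\le P).\tag{19}$$

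Since $n=2P-1$, its limit consists of (15) and the equations

$$2\sum_{j=1}^P\omega_j-\omega_k+\ln D_k(\xi)^2=0\qquad(1\le k\le P).$$

The matrix acting on $\omega$ here has eigenvalues $2P-1$ and $-1$. By Lemma 4, the limit system therefore has a solution with $\xi=\xi(\varepsilon)$, at which its block triangular Jacobian $\mathcal J$ is nonsingular.

Write (19) as $F_q(\zeta)=0$. Take any sufficiently small closed ball about the limit solution. For all large $q$, the continuous map $\zeta\mapsto\zeta-\mathcal J^{-1}F_q(\zeta)$ sends this ball into itself. By Brouwer's theorem, (19) has a solution in the ball. By periodicity, (19) then holds for all $k\ge1$.

Define $p_k$ and $x_k$ by (13)–(14) with $\tilde S_k$ in place of $S_k(\xi)$. If the ball is small and $q$ is large, Lemma 5 supplies a function $f$ for these data. We check that they form a run of the method.

- The step $p_k=x_{k+1}-x_k$ is parallel to $H_kg_k$ and orthogonal to $\nabla f(x_{k+1})$. By strict convexity, it is the step (2).
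- The difference $A_{k+1}-A_k$ is a multiple of $y_ky_k^T$. The equations $\Delta_k=\Delta_{k+1}=0$ give $\det A_{k+1}=q^n\det A_k=\alpha^2\det A_k$. Hence this is the update (4).

The condition number of $A_1$ is $O(q^{n-1})$, which is at most $q^n=\alpha^2$ for large $q$. After renumbering the iterations from 0, Lemma 5 and (11) give (18).

For even $n$, add a variable $x^{(n)}$ with initial value zero and add $\frac12(x^{(n)})^2$ to $f$. Extend $H_0$ block diagonally by one of its eigenvalues. The new variable remains zero throughout the run. □

**Corollary 1.** For $\kappa>1$ and $n\ge3$,

$$\frac{K^{-n/2}}{10^{12}\,n^{17}\kappa K^2}\le\inf_{\alpha\ge2}E(n,\kappa,\alpha)\le\limsup_{\alpha\to\infty}E(n,\kappa,\alpha)\le\frac{2K^2}{n(K-1)}\,K^{-n/2}.$$

In particular,

$$\lim_{n\to\infty}\Big(\inf_{\alpha\ge2}E(n,\kappa,\alpha)\Big)^{1/n}=\frac{2\sqrt\kappa}{\kappa+1}.$$

**Proof of Corollary 1.** The first inequality follows from Theorem 1. The run (18) has exponent

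$$\frac{\ln(1+\sigma^{-2})}{m+1}\le\frac1{(m+1)(\theta-1)\theta^{m-1}}.$$

Let $\theta\to K$ and use $m+1\ge n/2$. □

Table 1 evaluates this bound for $\kappa=6$ and $\theta=2$. On the same functions, steepest descent needs fewer than 1.5 iterations per factor $e$ [1].

**Table 1.** Lower bounds, computed from (18), on the asymptotic number of iterations that reduce the error by a factor $e$, for $\kappa=6$ and $\alpha\ge\alpha_0$.

| $n$ | 11 | 21 | 51 | 101 |
|---|---|---|---|---|
| Iterations | 96 | 5632 | $4.3\cdot10^8$ | $2.8\cdot10^{16}$ |

## 6. Hestenes–Stiefel Method with Nearly Complete Orthogonalization

The method HY_XS of [7] uses exact line search, the update (3), and the directions

$$s_0=H_0g_0,\qquad s_{k+1}=H_kg_{k+1}-\frac{(H_kg_{k+1},y_k)}{(s_k,y_k)}\,s_k.\tag{20}$$

It is also invariant under linear changes of variables, so we again allow a general $H_0$. The next result concerns finitely many iterations, but its function does not depend on $\alpha$.

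**Theorem 4.** Let $\kappa,n,m,\theta$ be as in Theorem 3. There are a function satisfying Condition 1, a point $x_0$, and matrices $H_0(\alpha)>0$, of condition number at most $\alpha^2$ for large $\alpha$, such that HY_XS gives

$$\lim_{\alpha\to\infty}\frac{f_{j(m+1)}-f^*}{f_0-f^*}=\Big(1-\frac1{1+(\theta-1)\theta^{m-1}}\Big)^j\qquad\text{for every fixed }j\ge0.$$

**Proof of Theorem 4.** As before, we may assume that $n$ is odd and number the iterations from 1. Take $f$, $x_k$ and $g_k$ from Lemma 5 with the unperturbed vectors. Abbreviate $Y_k(\xi(\varepsilon))$ and $S_k(\xi(\varepsilon))$ to $Y_k$ and $S_k$.

Mark the quantities of the actual run by a tilde. Start it at $x_1$ with $\tilde A_1=\sum_{j=1-n}^0q^jY_jY_j^T$, where $q=\alpha^{2/n}$. This matrix has condition number $O(q^{n-1})$. By (4), we can write

$$\tilde A_k=\sum_{j=1-n}^{k-1}\tilde w_j\tilde z_j\tilde z_j^T$$

with unit vectors $\tilde z_j$. We prove by induction on $k$ that, as $q\to\infty$,

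- (a) $\tilde x_j\to x_j$ for $1\le j\le k$, and $\tilde w_j\asymp q^j$ for $j<k$;
- (b) $(\tilde d_k,\tilde A_k\tilde d_k)=O(q^{k-n})$.

Here the constants may also depend on $k$ and $\varepsilon$.

Property (a) implies that

$$(u,\tilde H_ku)\asymp q^{n-k}\quad\text{whenever } u \text{ tends to a vector not orthogonal to } S_k.\tag{21}$$

The upper bound holds because the last $n$ vectors $\tilde z_j$ tend to a basis. For the lower bound, let $\nu$ be a unit normal to the last $n-1$ of them. Then $(\nu,\tilde A_k\nu)=O(q^{k-n})$, and $(u,\tilde H_ku)\ge(u,\nu)^2/(\nu,\tilde A_k\nu)$.

For $k=1$, (a) is clear. Property (b) follows from (16), (21) and $(\tilde d_1,\tilde A_1\tilde d_1)\le\|g_1\|^2/(g_1,\tilde H_1g_1)$.

Assume (a) and (b) for $k$. Then $(\tilde d_k,\tilde z_j)\to0$ for $k-n<j<k$, so the search line tends to the line through $x_k$ parallel to $S_k$. By strong convexity, $\tilde x_{k+1}\to x_{k+1}$. Now (4) and (21) give $\tilde w_k\asymp q^k$. This proves (a) for $k+1$.

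Write $g=\tilde g_{k+1}$, $y=\tilde y_k$, $d=\tilde d_k$, $H=\tilde H_k$ and $s=\tilde s_{k+1}$. Since $(s,y)=0$ and $(g,d)=0$,

$$(s,\tilde A_{k+1}s)=(g,Hg)+\frac{(Hg,y)^2}{(d,y)^2}(d,\tilde A_kd)\le(g,Hg)\Big[1+\frac{(y,Hy)(d,\tilde A_kd)}{(d,y)^2}\Big].$$

The bracket is bounded, by (b), (21) and the fact that $|(d,y)|$ has a positive limit. Moreover, by (16) and (21),

$$\|s\|\,\|g\|\ge(s,g)=(g,Hg)\ge(g,\tilde H_{k+1}g)\asymp q^{n-k-1}.$$

Hence $(s,\tilde A_{k+1}s)/\|s\|^2=O(1/(g,Hg))=O(q^{k+1-n})$, which is (b) for $k+1$. The theorem follows from (a) and Lemma 5. □

## 7. Conclusions

On strongly convex functions with Lipschitz gradient, the convergence exponent of the r-algorithm with exact line search is bounded away from zero uniformly in $\alpha\ge2$. The best such bound decreases exponentially with the dimension, with base exactly $2\sqrt\kappa/(\kappa+1)$. In this sense, incomplete orthogonalization is necessary for the polynomial dependence on $n$ obtained in [7].

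The examples have three restrictions.

1. We do not estimate $\alpha_0$. By (1), it must grow at least exponentially with $n$, so the slowdown does not concern moderate values of $\alpha$.
2. The initial metric is chosen. If $H_0=I$ is required, then $\kappa$ refers to the best coordinate system, and the condition number in the given coordinates is at most $\kappa\alpha^2$.
3. We make no claim for functions that are twice continuously differentiable at the minimizer.

Two questions are left unanswered here. The first is whether the power $\alpha^{-2}$ in (1) is the best possible among estimates polynomial in $n$ and $\kappa$. The second is whether an analogue of Theorem 1 holds for HY_XS.
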